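# BOUNDING THE DIMENSION OF ACTIVE SUBSPACES IN A LOGNORMAL ELLIPTIC INVERSE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for Bayesian inverse problems update a few linear combinations of the parameters and leave the rest at their prior. However, the usual error bounds do not say how many combinations are necessary. We study this question for the elliptic test problem of Constantine, Kent, and Bui-Thanh with its Karhunen–Loève series left untruncated. The problem has a planar lognormal coefficient with correlation length $\beta\le1$, seven boundary observations, and Gaussian noise of size $\sigma$. Suppose that the data are drawn from the model and that $\sigma$ is at most a small multiple of $\beta$. We prove that every approximation with at most $c\beta^{-4/3}\sigma^{-2/3}$ active variables has expected Hellinger error close to the maximum value 1, even if its subspace depends on the data. A data-independent subspace that is larger by a factor $O(\sigma^{-\gamma})$, for any $\gamma>0$, has vanishing error as $\sigma\to0$. In contrast, if the series is truncated to at most $\beta^{-2+\gamma}$ terms and $\sigma$ is proportional to $\beta$, then seven active variables suffice as $\beta\to0$.

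## 1. Introduction

Bayesian inference for a spatially varying coefficient is much cheaper when the data inform only a few directions in parameter space. Markov chain Monte Carlo (MCMC) can then be confined to those directions, and the other coordinates can be drawn from the prior. Constantine, Kent, and Bui-Thanh [3] find such directions from prior-averaged gradients of the data misfit, and they bound the Hellinger error by a sum of trailing eigenvalues. Their main example is an elliptic PDE with a rough coefficient, truncated to 100 Karhunen–Loève terms. They find a two-dimensional active subspace, but they caution that the dimension need not stay small for a fully resolved field.

Other constructions include the likelihood-informed subspace of Cui, et al. [4], the posterior-averaged subspace of Zahm, et al. [14], and the data-free subspace of Cui and Zahm [6]. Cui and Tong [5] compare prior and posterior averaging and improve the Hellinger bounds. Less is known in the opposite direction. Spantini, et al. [11] identify optimal approximations for linear Gaussian problems, where the number of observations bounds the dimension. Li, et al. [9] bound the Kullback–Leibler error of a subspace from both sides by posterior averages. We are not aware of a lower bound for a nonlinear PDE model that covers all data-dependent subspaces and is uniform in the correlation length.

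In this paper, we prove such a bound for the example of [3], and we show that its exponents are optimal. Once the noise falls below a small multiple of the correlation length, the number of active variables must be at least proportional to the number of correlation cells. No change of gradient matrix, averaging measure, or reduced likelihood avoids this.

Stochastic homogenization suggests the reason. The fluctuations of the solution are governed by a nonlinear function of the microstructure [7], which a few linear functionals should not capture. Our proof uses the corrector bounds of Clozeau, Gloria, and Qi [2]. It also borrows the classical computation for laminated media, and the idea of proving anticoncentration by shifting many random inputs together, as in Wegner [13] and Chatterjee [1]. The new step is to construct a shift that fixes any prescribed active variables, with an exceptional set small enough to allow those variables to depend on the data.

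We describe the problem in section 2 and state the bounds in section 3. Section 4 gives the consequences for MCMC, and section 5 discusses limitations. The proofs of the theorems are in the appendices.

## 2. The inverse problem

### 2.1. PDE model

Let $D=(0,1)^2$, and let $\Gamma$ be the union of its left, bottom, and top sides. For $0<\beta\le1$, let $g$ be the continuous centered Gaussian field with covariance

$$\mathcal C(s,s')=\exp(-\|s-s'\|_1/\beta).$$

Its Karhunen–Loève series on $D$ is

$$g=\sum_{i\ge1}\sqrt{\mu_i}\,\Phi_i\,x_i. \tag{2.1}$$

The eigenvalues $\mu_i$ decrease, the $\Phi_i$ are products of univariate eigenfunctions, and the $x_i$ are independent standard Gaussians under the prior $\rho_{\rm pri}$.

Set $a=e^g$ and $V=\{v\in H^1(D):v|_\Gamma=0\}$. The solution $u\in V$ satisfies

$$\int_D a\nabla u\cdot\nabla v=\int_D v\qquad\text{for all }v\in V.$$

The map $\mathbf m(g)\in\mathbb R^7$ returns $u(1,t)$ for $t=0.2,0.3,\dots,0.8$. The data are $\mathbf d=\mathbf m(g)+\sigma\mathbf e$, where $\mathbf e$ is an independent standard Gaussian vector. The posterior is

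$$\rho_{\rm pos}=Z(\mathbf d)^{-1}\exp\Big(-\frac{\|\mathbf d-\mathbf m\|^2}{2\sigma^2}\Big)\,\rho_{\rm pri}.$$

This is the model of [3, section 5.2] before truncation and discretization, with $\beta$ and $\sigma$ treated as free parameters. Expectations over $\mathbf d$ always refer to data drawn from the model.

### 2.2. Approximation with active variables

Let $\mathbf y=(y_1,\dots,y_n)$ consist of linear combinations of the $x_i$ with square-summable coefficients. A *ridge approximation* with active variables $\mathbf y$ is a probability measure

$$\pi=\ell(\mathbf y)\,\rho_{\rm pri},$$

where $\ell\ge0$ is any measurable function. Under $\pi$, the inactive variables are independent of $\mathbf y$ and keep their prior law. All four approximate posteriors in [3] have this form.

We normalize the Hellinger distance by $H^2(\mu,\pi)=1-\int\sqrt{d\mu\,d\pi}$, so that $H=1$ for mutually singular measures. Define

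$$\mathcal E_n(\mathbf d)=\inf_{\mathbf y,\ \ell}H(\rho_{\rm pos},\pi).$$

The infimum is taken after the data are known, so $\mathcal E_n$ is a lower bound on the error of every method of this form.

## 3. Approximating the posterior

### 3.1. A lower bound for every subspace

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that*

$$0<\beta\le1,\qquad 0<\sigma\le c\beta,\qquad n\le c\,\beta^{-4/3}\sigma^{-2/3}$$

*imply $\mathbb E\,\mathcal E_n(\mathbf d)\ge1-\varepsilon$.*

The dimension in the theorem equals $c\beta^{-2}(\beta/\sigma)^{2/3}$, and $\beta^{-2}$ counts the correlation cells in $D$. Below this dimension, even the best ridge approximation is nearly singular with respect to the posterior for most data.

The proof is in Appendix B. We first show that the gradient of one observation stays away from any given subspace, except with exponentially small probability on a set of typical fields. We then show that fixing the active variables cannot confine that observation to an interval of length comparable to $\sigma$. The posterior does confine it to such an interval.

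### 3.2. A matching subspace

**Theorem 3.2.** *For each $\gamma\in(0,1)$ there is $C$ such that the following hold for $0<\beta\le1$.*

*(i) If $\sigma\ge\beta^{1-\gamma}$, then $\mathbb E\,\mathcal E_0(\mathbf d)\le C\beta^{\gamma/4}$.*

*(ii) If $0<\sigma\le\beta$, then $\mathbb E\,\mathcal E_n(\mathbf d)\le C\sigma^{\gamma/2}$ for some $n\le C\beta^{-4/3}\sigma^{-2/3-\gamma}$. The active variables can be chosen independently of the data.*

Up to arbitrarily small powers of $\beta$, the required dimension therefore jumps from $0$ to $\beta^{-2}$ as $\sigma$ passes below $\beta$. The active variables in (ii) are Haar coefficients of $g$, and selecting them takes no PDE solves. In the range of Theorem 3.1, gradients and data can improve on their number by at most a factor $C\sigma^{-\gamma}$.

### 3.3. Truncated coefficient

Let $\mathcal E_n^{(m)}$ be the optimal error when (2.1) is truncated to $m$ terms, both in the likelihood and in generating the data.

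**Theorem 3.3.** *(i) Fix $\gamma\in(0,1)$. Then $\mathbb E\,\mathcal E_7^{(m)}\to0$ as $\beta\to0$, uniformly over $m\le\beta^{-2+\gamma}$ and $\sigma\ge\beta^{1+\gamma/4}$.*

*(ii) For fixed $\beta$, $\sigma$, and $n$, we have $\liminf_{m\to\infty}\mathbb E\,\mathcal E_n^{(m)}\ge\mathbb E\,\mathcal E_n$.*

Take $\sigma$ to be a small fixed multiple of $\beta$. An under-resolved series then needs at most seven active variables, while a sufficiently long series needs at least order $\beta^{-2}$. In this regime, truncation creates the low-dimensional structure.

The experiment in [3] uses $\beta=0.02$ and $m=100$. Since $\mu_i\le4\beta^2$ and $\sum_i\mu_i=1$, it retains at most 16% of the variance of $g$. The proofs of Theorems 3.2 and 3.3 are in Appendix C.

## 4. Consequences for MCMC

Theorem 3.1 applies directly to samplers that run a chain on $\mathbf y$ and attach independent prior draws of the inactive variables. One might try to remove their bias with a Metropolis correction. The error then reappears as rejections.

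**Corollary 4.1.** *Consider an accept–reject chain with invariant law $\rho_{\rm pos}$. Suppose that each step makes one proposal, whose $n$ active variables are generated by any rule and whose inactive variables are drawn independently from the prior. The subspace is fixed during the run but may depend on $\mathbf d$. Then the stationary acceptance rate is at most $1-\mathcal E_n(\mathbf d)^2$. Under the assumptions of Theorem 3.1, its expectation is at most $2\varepsilon$.*

*Proof.* Let $\alpha$ be the subprobability law of accepted proposals. Invariance gives $\alpha\le\rho_{\rm pos}$. Hence $\alpha$ is also dominated by the part of the proposal law that is absolutely continuous with respect to the prior. That part is dominated by a ridge approximation $\pi$. Therefore the mass of $\alpha$ is at most

$$\int\min(d\rho_{\rm pos},d\pi)\le1-H^2(\rho_{\rm pos},\pi).\qquad\square$$

## 5. Summary and conclusions

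We have found the number of active variables needed in the untruncated elliptic problem of [3] when $\sigma\le c\beta$. It is $\beta^{-4/3}\sigma^{-2/3}$, up to an arbitrarily small power of $\sigma$, although there are only seven observations.

The results have several limitations. The constants are not explicit, so they give no numerical error estimate at $\beta=0.02$. We treat one covariance function and the continuous PDE, and we do not determine the exact truncation length at which low dimension is lost. Finally, the lower bound concerns linear active variables with the prior on their complement. It does not apply to nonlinear features, or to chains that make small correlated moves in the inactive variables.

## Appendix A. Estimates for the forward model

We write $\|\cdot\|_q$ for the $L^q(D)$ norm and $\|\cdot\|_{q,Q}$ for the $L^q$ norm under the uniform probability measure on $Q$. The symbol $\perp$ as a superscript denotes rotation by a right angle.

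We write $X\preceq Y$ if $X\le\mathcal KY$ for a random factor satisfying $\mathbb E\mathcal K^r\le C_{r,\gamma}\beta^{-\gamma}$ for all $r,\gamma>0$. Such factors are closed under products. They include the maximum of $O(\beta^{-2})$ variables with uniformly bounded moments of every order. In particular,

$$\Lambda:=2+\|a\|_\infty+\|a^{-1}\|_\infty+\beta^{1/3}[a]_{C^{1/3}}\preceq1 .$$

Reflect $a$ evenly across all sides of $D$. Reflect elements of $V$ oddly across $\Gamma$ and evenly across the right side. This produces periodic problems in the plane, so interior estimates apply up to $\partial D$.

Besides the interior Schauder estimate [8], we use two standard bounds. If $v\in V$, $a\nabla v+F\perp\nabla V$, and $q>2$, then Stampacchia's estimate [12] gives

$$\|v\|_\infty\le C_q\|a^{-1}\|_\infty\|F\|_q. \tag{A.1}$$

If $Q$ is a square of side $\rho\le C\beta$, $\nabla\cdot(a\nabla v+F)=0$ in $2Q$, and $2\le q<\infty$, then

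$$\|\nabla v\|_{q,Q}\le C\Lambda^{C}\big(\|F\|_{q,2Q}+\rho^{-1}\|v\|_{2,2Q}\big). \tag{A.2}$$

This is the interior Calderón–Zygmund estimate. Its constant is polynomial in $\Lambda$ because one can freeze the coefficient on squares of side $c_q\rho\Lambda^{-6}$.

Fix an observation point $s_0$. Its Green's function $w$ satisfies $\int a\nabla w\cdot\nabla v=v(s_0)$ for $v\in V\cap W^{1,q}$, $q>2$; see [10]. It is nonnegative, is continuous away from $s_0$, and vanishes on $\Gamma$. The truncation $w_T=\min(w,T)$ lies in $V$, and

$$\int a|\nabla w_T|^2\le T,\qquad \|\nabla w\|_p\preceq1\quad(1<p<2). \tag{A.3}$$

The first bound follows by smoothing the point source and testing with the truncation. The second is dual to (A.1).

Changing $a$ to $a'$ changes $u(s_0)$ by $-\int(a'-a)\nabla u'\cdot\nabla w$. Hence the derivative of $u(s_0)$ with respect to $g$ is $\eta\mapsto-\int\eta J$, where

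$$J=U\cdot W,\qquad U=\sqrt a\,\nabla u,\qquad W=\sqrt a\,\nabla w.$$

Also $\|U\|_2^2=\int u\le\|\nabla u\|_1$, which gives $\|U\|_2^2\le\|a^{-1}\|_1$.

**Lemma A.1.** *(i) $w(s)\le\|a^{-1}\|_1\,\|s-s_0\|_\infty^{-2}$.*

*(ii) $0\le u(s_0)\le C\|a^{-1}\|_2$.*

*(iii) If $\|a\|_2+\|a^{-1}\|_2\le A$ and $T=400A$, then $\int w_T\ge c(A)>0$.*

*Proof.* (i) Put $T=w(s)$ and $r=\|s-s_0\|_\infty$. Every axis-parallel line separating $s$ from $s_0$ meets $\Gamma$. By the maximum principle, it also contains a point with $w\ge T$. Integrating along these lines gives $Tr\le\|\nabla w_T\|_1\le(T\|a^{-1}\|_1)^{1/2}$.

(ii) Sobolev's inequality gives

$$T\,|\{w\ge T\}|^{1/4}\le C\|\nabla w_T\|_{4/3}\le C(T\|a^{-1}\|_2)^{1/2}.$$

Integrate this tail bound and use $u(s_0)=\int w$.

(iii) By (i), $w=w_T$ where $\|s-s_0\|_\infty\ge0.05$. Let $\chi\in V$ be a cutoff that equals 1 within distance $0.1$ of $s_0$ and vanishes beyond distance $0.15$, in the same norm. The Cauchy–Schwarz and Caccioppoli inequalities give

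$$1=\Big(\int a\nabla w\cdot\nabla\chi\Big)^2\le CA\int a\,w_T^2\le CA^2T^{3/2}\Big(\int w_T\Big)^{1/2}.\qquad\square$$

**Lemma A.2.** *We have $\|\nabla u\|_q\preceq1$ for every $q<\infty$, and $\sup_{\beta\le1}\mathbb E\|\nabla u\|_4<\infty$.*

*Proof.* We use [2, Lemma 1.6 and Theorem 1.8]. These results apply to a stationary Gaussian field $G$ whose covariance is integrable and Hölder continuous at the origin. In the plane, they provide a constant positive definite matrix $\bar a$ and random functions $\phi_i,\phi_i^*$, $i=1,2$, with stationary gradients, such that

$$e^G(e_i+\nabla\phi_i)=\bar ae_i+\nabla^\perp\phi_i^*.$$

The $L^3$ norms of $\phi_i,\phi_i^*$ on the unit ball about $s$, divided by $\log^{1/2}(2+|s|)$, have moments of every order bounded uniformly in $s$.

Take $G(s)=g(\beta s)$. Its law has the symmetries of the square, so $\bar a$ is scalar. By Schauder's estimate and stationarity, the suprema of the corrector gradients on unit balls have moments of every order. Rescale each corrector as $\beta\phi(\cdot/\beta)$ and keep its name. Then

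$$\|\phi_i\|_\infty+\|\phi_i^*\|_\infty\preceq\beta,\qquad \|\nabla\phi_i\|_\infty+\|\nabla\phi_i^*\|_\infty\preceq1,\qquad \mathbb E\|\nabla\phi_i\|_4\le C.$$

Let $\bar u\in V$ solve the PDE with coefficient $\bar a$. By reflection, $\bar u\in W^{2,q}$ for all $q<\infty$. Summing over $i$, set

$$f=\phi_i\partial_i\bar u,\qquad f^*=\phi_i^*\partial_i\bar u,\qquad F=a\phi_i\nabla\partial_i\bar u-\phi_i^*\nabla^\perp\partial_i\bar u.$$

Then $a\nabla(\bar u+f)=\bar a\nabla\bar u+\nabla^\perp f^*+F$.

Let $V^*$ be the space of $H^1$ functions that vanish on the right side. Stream functions give the orthogonal decomposition $L^2(D)^2=\nabla V\oplus\nabla^\perp V^*$. Let $z$ minimize $\int a|\nabla z|^2$ over $f+V$, and let $z^*$ minimize $\int a^{-1}|\nabla z^*|^2$ over $f^*+V^*$. Let $z_0\in V$ satisfy $a\nabla z_0+F\perp\nabla V$. Then

$$\nabla u=\nabla(\bar u+f)-\nabla z+\nabla z_0-a^{-1}\nabla^\perp z^*. \tag{A.4}$$

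Indeed, the right side belongs to $\nabla V$, and $a$ times the right side differs from $\bar a\nabla\bar u$ by a field orthogonal to $\nabla V$.

The maximum principle and (A.1) show that the sup norms of $z,z^*,z_0$ are $\preceq\beta$. Apply (A.2) on squares of side $\beta$ to $z-f$, to $z_0$, and to $z^*-f^*$. For the last function, use the coefficient $a^{-1}$ and the opposite reflection parities. It follows that the gradients of $z,z^*,z_0$ are $\preceq1$ in every $L^q$. This proves the first claim.

Now compare $z$ and $z^*$ with $f$ and $f^*$ cut off to a boundary layer of width $\beta$, and use the energy estimate for $z_0$. All three gradients are $\preceq\beta^{1/2}$ in $L^2$. Interpolation with $L^6$ shows that they are $\preceq\beta^{1/8}$ in $L^4$. The second claim follows from (A.4). $\square$

## Appendix B. Proof of Theorem 3.1

Let $s_0$ be the first observation point.

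### B.1. Typical fields

For $K\ge20$, let $D_K$ be the set of points of $D$ at distance at least $1/K$ from $\partial D$. Call $s$ *regular* if the ball $B=B(s,\beta/K)$ lies in $D_K$, if $|\nabla u(s)|\,|\nabla w(s)|\ge1/K$, and if

$$\sup_B|f|+\beta^{1/3}[f]_{C^{1/3}(B)}\le K\qquad\text{for }f=g,\ \nabla u,\ \nabla w.$$

Call $g$ *good* if $\|a^{-1}\|_2\le K$ and its regular points have area at least $1/K$. For a good field, Lemma A.1(i) and the energy bounds give

$$\|U\|_{L^2(D_K)}+\|W\|_{L^2(D_K)}\le C(K). \tag{B.1}$$

**Lemma B.1.** *As $K\to\infty$, $\mathbb P(g\text{ is good})\to1$ uniformly in $\beta\le1$.*

*Proof.* Regard $g$ as a stationary field on the plane, and put

$$R(s)=\sup_{B(s,\beta)}|g|+\beta^{1/3}[g]_{C^{1/3}(B(s,\beta))}.$$

By Lemma A.2 and Markov's inequality, the event

$$\|a\|_4+\|a^{-1}\|_2+\|\nabla u\|_4+\|R\|_1\le A$$

has probability at least $1-C/A$. Work on this event, with constants depending only on $A$.

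For $T=400A$, Lemma A.1 gives $\int a\nabla u\cdot\nabla w_T=\int w_T\ge c$. By Hölder's inequality, a set $E$ contributes at most $T^{1/2}\|a\|_4^{1/2}\|\nabla u\|_4|E|^{1/8}$ to the left side. The points where $|\nabla u||\nabla w|<c_0$ contribute at most $c_0A$. Hence, for some $c_0>0$, we have $|\nabla u||\nabla w|\ge c_0$ on a set of area at least $c_0$.

Put $r=c_0/100$ and discard the points within $2r$ of $\partial D$. The integral of $|U|^2+|W|^2$ over $D_{1/r}$ is bounded. By Fubini's theorem and Markov's inequality, we may discard a further area $c_0/4$ so that $R(s)$ and the mean of $|U|^2+|W|^2$ on $B(s,r\beta)$ are bounded at all remaining points. Schauder's estimate on these balls shows that the remaining points are regular for all $K\ge K(A)$. $\square$

### B.2. Perturbing the coefficient

Let $\eta$ be continuous and supported in $D_K$, and use primes for quantities computed from $g'=g+\eta$. Norms in this subsection are over $D_K$.

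The difference $u'-u\in V$ satisfies $a'\nabla(u'-u)+(a'-a)\nabla u\perp\nabla V$. The same holds for $w$, because $\eta$ vanishes near $s_0$. The energy estimate and $|e^{\eta/2}-1|\le2|\sinh(\eta/2)|$ give

$$\|U'-U\|_2\le4\|\sinh(\eta/2)U\|_2,\qquad \|W'-W\|_2\le4\|\sinh(\eta/2)W\|_2. \tag{B.2}$$

Define $\dot u\in V$ by $a(\nabla\dot u+\eta\nabla u)\perp\nabla V$, define $\dot w$ in the same way, and put

$$\dot J[\eta]=\eta J+a\nabla\dot u\cdot\nabla w+a\nabla u\cdot\nabla\dot w.$$

Subtracting the equations gives

$$a\nabla(u'-u-\dot u)+(a'-a)\nabla(u'-u)+(a'-a-\eta a)\nabla u\ \perp\ \nabla V,$$

and likewise for $w$. If $g$ is good and $\|\eta\|_\infty\le1$, another energy estimate, with (B.1) and (B.2), yields

$$\|J'-J\|_1\le C(K)\|\eta\|_\infty,\qquad \|J'-J-\dot J[\eta]\|_1\le C(K)\|\eta\|_\infty^2. \tag{B.3}$$

### B.3. Local oscillations

Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)\times(0,\tfrac12)$. Let $\theta_\pm=(\cos\frac\pi8,\pm\sin\frac\pi8)$. For a large frequency $\nu$, set

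$$\varphi_+=\chi\cos(\nu\theta_+\cdot s),\qquad \psi_+=\nu^{-1}\chi\sin(\nu\theta_+\cdot s).$$

Let $\varphi_-,\psi_-$ be their mirror images under $s_2\mapsto1-s_2$. Then $\nabla\psi_\pm=\varphi_\pm\theta_\pm+O(1/\nu)$, and $\int\varphi_\pm^2$ is bounded below for large $\nu$.

Let $h=\delta\beta$ with $\delta\le1/(2K)$. In each grid square of side $h$ contained in $D_K$, place translates of $\varphi_\pm(\cdot/h)$ and $h\psi_\pm(\cdot/h)$. Enumerate them as $\varphi_j,\psi_j$, with directions $\theta_j$, for $j=1,\dots,N$. Different indices have disjoint supports, and $h^{-2}\le N\le2h^{-2}$.

The kernel $\mathcal C$ is a fundamental solution of the local operator

$$\mathcal L=(4\beta^2)^{-1}(1-\beta^2\partial_1^2)(1-\beta^2\partial_2^2).$$

Define $\kappa>0$ by

$$\kappa^{-2}=\int\varphi_j\mathcal L\varphi_j=\tfrac14\big(\delta^2\|\varphi_+\|_2^2+\|\nabla\varphi_+\|_2^2+\delta^{-2}\|\partial_1\partial_2\varphi_+\|_2^2\big).$$

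Thus $\kappa\asymp\delta$, with constants depending on $\nu$. The variables $\xi_j=\kappa\int g\,\mathcal L\varphi_j$ are independent standard Gaussians, and $\operatorname{Cov}(\xi_j,g(s))=\kappa\varphi_j(s)$. Consequently

$$g=g_\perp+\kappa\sum_j\xi_j\varphi_j,$$

with $g_\perp$ independent of $\xi$. Define $S(g)\in\mathbb R^N$ by $S_j=\int\varphi_jJ$. Then

$$\frac{\partial u(s_0)}{\partial\xi_j}=-\kappa S_j,\qquad \|S(g')-S(g)\|_{\ell^1}\le\|J'-J\|_{L^1(D_K)}.$$

**Lemma B.2.** *There are $\nu,\delta_0,c_1,c_2>0$, depending only on $K$, with the following property. For $\delta\le\delta_0$ and every subspace $E\subset\mathbb R^N$ with $\dim E\le c_2N$,*

$$\mathbb P\big(g\text{ is good},\ \operatorname{dist}_{\ell^1}(S(g),E)\le c_1\kappa\big)\le2e^{-c_2N}.$$

*Proof.* The constants $c,C$ in this proof depend on $K$ but not on $\nu$. For a point $s_j$ in the square of index $j$, define

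$$\Theta_j=a\big[\nabla u\cdot\nabla w-2(\theta_j\cdot\nabla u)(\theta_j\cdot\nabla w)\big]\Big|_{s_j}.$$

If the gradients have polar angles $\alpha$ and $\alpha'$, the bracket equals $-|\nabla u||\nabla w|\cos(\pm\frac\pi4-\alpha-\alpha')$. The squares of the two cosines sum to one. Call $j$ *useful* if its square contains a regular point $s_j$ with $|\Theta_j|\ge e^{-K}/(2K)$. Every grid square containing a regular point lies in that point's ball and has a useful index. So a good field has at least $N/(2K)$ useful indices.

Choose $\lambda\in(0,1)$ with $\mathbb P(|\xi_1|\notin[\lambda,1/\lambda])\le1/(8K)$, and let $I=\{j:|\xi_j|\in[\lambda,1/\lambda]\}$. By Hoeffding's inequality, $I$ omits at most $N/(4K)$ indices, except with probability $e^{-cN}$. Assume this holds.

Condition on everything except the signs of $\xi_j$, $j\in I$. If no choice of signs gives a good field, there is nothing to prove. Otherwise, fix one good field $g^0$ of this form. Let $I_0\subset I$ consist of its useful indices in $I$, so $|I_0|\ge N/(4K)$. Condition also on the signs outside $I_0$. The remaining fields $g^\omega$ are indexed by a uniformly distributed $\omega\in\{\pm1\}^{I_0}$, and $\|g^\omega-g^0\|_\infty\le C\kappa$.

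Take two patterns $\omega,\omega'$ and write $\eta=g^\omega-g^{\omega'}=\sum_{j\in I_0}\eta_j\varphi_j$. Each nonzero $\eta_j$ satisfies $c\kappa\le|\eta_j|\le C\kappa$. We compute $\dot J[\eta]$ at $g^0$. Put $r=\nu^{-1}+\delta^{1/3}$ and

$$\tilde u=-\sum_j\eta_j\,(\theta_j\cdot\nabla u(s_j))\,\psi_j.$$

Regularity of the points $s_j$ gives

$$a(\nabla\tilde u+\eta\nabla u)=\sum_j\eta_j\,a(s_j)(\theta_j^\perp\cdot\nabla u(s_j))\,\nabla^\perp\psi_j+O(\kappa r).$$

The error is pointwise, and it is supported where $a^{\pm1}\le e^K$. The sum is orthogonal to $\nabla V$. The energy estimate therefore gives $\|\sqrt a\,\nabla(\dot u-\tilde u)\|_2\le C\kappa r$. The same argument applies to $\dot w$. Using (B.1), we obtain

$$\Big\|\dot J[\eta]-\sum_j\eta_j\Theta_j\varphi_j\Big\|_{L^1(D_K)}\le C\kappa r.$$

Apply (B.3) at $g^0$ to both $g^\omega$ and $g^{\omega'}$, and use $\int\varphi_j^2\ge c/N$. With $d_H$ denoting Hamming distance,

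$$\kappa\Big(c\,\frac{d_H(\omega,\omega')}{N}-Cr-C\kappa\Big)\le\|S(g^\omega)-S(g^{\omega'})\|_{\ell^1}\le C\kappa .$$

Choose $\nu$ large and then $\delta_0$ small. For some $c_1>0$, the left side is at least $3c_1\kappa$ whenever $d_H\ge|I_0|/4$.

Let $\Omega$ be the set of patterns with $\operatorname{dist}_{\ell^1}(S(g^\omega),E)\le c_1\kappa$. Take a maximal subset of $\Omega$ with pairwise Hamming distances at least $|I_0|/4$. The corresponding nearest points of $E$ are $c_1\kappa$-separated and form a set of diameter at most $C\kappa$. A volume comparison in $E$ bounds their number by $C^{\dim E}$. By maximality, that many Hamming balls of radius $|I_0|/4$ cover $\Omega$. Each ball has probability at most $e^{-|I_0|/8}$. Thus

$$\mathbb P(\Omega)\le C^{\dim E}e^{-N/(32K)},$$

and the lemma follows for small $c_2$. $\square$

### B.4. Anticoncentration given the active variables

Fix $\epsilon>0$, and choose $K$ so that $g$ is good with probability at least $1-\epsilon$. Fix the constants of Lemma B.2, with $\delta_0$ small enough that $\kappa\le1$.

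Introduce an independent standard Gaussian $\zeta\in\mathbb R^N$. For $\tau\in(0,1]$, set $\tilde g=g+\tau\kappa\sum_j\zeta_j\varphi_j$. If $g$ is good, averaging the squares of (B.2) over $\zeta$ gives $\mathbb E_\zeta\|S(\tilde g)-S(g)\|_{\ell^1}\le C\tau\kappa$. We can therefore choose $\tau$, depending only on $\epsilon$, so that the event

$$\mathcal A=\{g\text{ is good},\ \|S(\tilde g)-S(g)\|_{\ell^1}\le c_1\kappa/4\}$$

has probability at least $1-2\epsilon$. This event does not depend on any subspace.

Given $n<N$ active variables, write $\mathbf y=\mathbf y_\perp+B\xi$, where $(g_\perp,\mathbf y_\perp)$ is independent of $\xi$. Let $E$ be the row space of $B$, and put

$$\mathcal T=\mathcal A\cap\{\operatorname{dist}_{\ell^1}(S(g),E)>c_1\kappa\}.$$

**Lemma B.3.** *There is $C_1$, depending only on $\epsilon$, such that every interval $\mathcal I$ satisfies*

$$\mathbb P\big(\mathcal T,\ u(s_0)\in\mathcal I\mid\mathbf y\big)\le\frac{C_1|\mathcal I|}{\beta\delta^3}\qquad\text{almost surely.}$$

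*Proof.* Let $b$ be a vertex of the polytope $E^\perp\cap[-1,1]^N$ that maximizes $b\cdot S(\tilde g)$, with ties broken in a fixed order. By duality, the maximum is $\operatorname{dist}_{\ell^1}(S(\tilde g),E)$. Hence $b\cdot S(g)\ge c_1\kappa/2$ on $\mathcal T$.

Condition on $g_\perp$, $\mathbf y_\perp$, and $\xi+\tau\zeta$. These determine $\tilde g$ and $b$. The conditional law of $\xi$ is Gaussian with covariance $\tau^2/(1+\tau^2)$ times the identity. Condition also on the component $\xi'$ of $\xi$ orthogonal to $b$, and write $\xi=\xi'+tb$. Since $Bb=0$, this conditioning determines $\mathbf y$. The remaining variable $t$ is Gaussian with variance at least $\tau^2/(2N)$.

Along this line, $du(s_0)/dt=-\kappa\,b\cdot S(g)$. Suppose that $\mathcal T$ holds at $t_0$. By (B.3), there is $c_3=c_3(K)>0$ such that

$$\frac{du(s_0)}{dt}\le-\frac{c_1\kappa^2}{4}\qquad\text{for }|t-t_0|\le c_3.$$

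Partition the line into intervals of length $c_3$. Within any interval that meets $\mathcal T$, the set where $u(s_0)\in\mathcal I$ has length at most $4|\mathcal I|/(c_1\kappa^2)$. The density of $t$ is unimodal, so the sum of its suprema over the intervals is at most $1/c_3+3\sqrt N/\tau$. Finally, $\sqrt N/\kappa^2\le C/(\beta\delta^3)$. $\square$

### B.5. Conclusion

Choose $R$ with $\mathbb P(|\mathbf e_1|>R)\le\epsilon$. Set

$$A=2RC_1/\epsilon,\qquad \delta=(A\sigma/\beta)^{1/3},\qquad\text{so that}\qquad N\ge A^{-2/3}\beta^{-4/3}\sigma^{-2/3}.$$

If the constant $c$ in the theorem is small, then $\delta\le\delta_0$ and $n\le c_2N<N$.

Fix $\mathbf d$ and a ridge approximation $\pi$. Extend $\pi$ and $\rho_{\rm pos}$ by the independent variable $\zeta$, which does not change their Hellinger distance. Let

$$\mathcal U=\mathcal T\cap\{|u(s_0)-d_1|\le R\sigma\}.$$

The density of $\pi$ depends only on $\mathbf y$, so Lemma B.3 gives $\pi(\mathcal U)\le\epsilon$. The posterior density is at most $1/Z(\mathbf d)$, so Lemma B.2 gives $\rho_{\rm pos}(\mathcal U^c)\le q(\mathbf d)$, where

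$$q(\mathbf d)=\rho_{\rm pos}(\mathcal A^c)+\rho_{\rm pos}(|u(s_0)-d_1|>R\sigma)+\min\{1,\,2e^{-c_2N}/Z(\mathbf d)\}.$$

The function $q$ does not depend on $\pi$. Applying the Cauchy–Schwarz inequality on $\mathcal U$ and on $\mathcal U^c$, we conclude that

$$1-\mathcal E_n(\mathbf d)^2\le\sqrt\epsilon+\sqrt{q(\mathbf d)}.$$

The first two terms of $q$ have expectations at most $2\epsilon$ and $\epsilon$. By Lemma A.1(ii), there is $R'=R'(\epsilon)$ with $\mathbb P(\|\mathbf d\|_\infty>R')\le\epsilon$. The data have density $(2\pi\sigma^2)^{-7/2}Z(\mathbf d)$. Hence the third term has expectation at most

$$\epsilon+2(2R')^7\sigma^{-7}e^{-c_2N}.$$

Since $N\ge(A\sigma)^{-2/3}$ and $\sigma\le c$, this is at most $2\epsilon$ for small $c$. Therefore

$$\mathbb E\,\mathcal E_n\ge\mathbb E\,\mathcal E_n^2\ge1-\sqrt\epsilon-\sqrt{5\epsilon}.$$

Taking $\epsilon=\varepsilon^2/16$ completes the proof. $\square$

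## Appendix C. Proofs of Theorems 3.2 and 3.3

Consider a second forward map $\mathbf m'$, and put $\Delta=\mathbb E\min(1,\|\mathbf m-\mathbf m'\|/\sigma)$. The two joint laws of parameters and data are within $\Delta$ in total variation. Their posteriors are therefore within $2\Delta$ on average. Since $H^2$ is at most the total variation distance,

$$\mathbb E\,H(\rho_{\rm pos},\rho_{\rm pos}')\le\sqrt{2\Delta},\qquad |\mathbb E\,\mathcal E_n-\mathbb E'\mathcal E_n'|\le3\sqrt\Delta. \tag{C.1}$$

Let $\|f\|_{\mathcal C}^2=\operatorname{Var}\int fg$. Young's convolution inequality gives

$$\|f\|_{\mathcal C}\le C\beta^{2-2/p}\|f\|_p\qquad(1\le p\le2). \tag{C.2}$$

Let $\mathcal F$ be a finite-dimensional function space, and let $\mathbf y$ consist of the integrals of $g$ against a basis of $\mathcal F$. The Gaussian Poincaré inequality in the inactive variables gives

$$\mathbb E\operatorname{Var}(u(s_0)\mid\mathbf y)\le\mathbb E\operatorname{dist}_{\mathcal C}(J,\mathcal F)^2. \tag{C.3}$$

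The posterior for $\mathbf m'=\mathbb E[\mathbf m\mid\mathbf y]$ is a ridge approximation, so (C.1) and (C.3) together bound $\mathbb E\,\mathcal E_n$.

### C.1. Proof of Theorem 3.2

Lemma A.2 and (A.3) give $\|J\|_p\preceq1$ for $p<2$. Take $\mathcal F=\{0\}$ and $p$ close to 2 in (C.2). Then $\Delta\le C\beta^{1-\gamma/2}/\sigma$, which proves (i).

For (ii), it suffices to find, for each observation point, a space $\mathcal F$ of the stated dimension for which the right side of (C.3) is at most $C\sigma^{2+2\gamma}$. We use the classical hyperbolic cross on a graded partition.

*Mixed differences.* Fix $\alpha<\frac12$. For a square $Q$ of side $\rho$ and $0<t\le\rho$, define

$$D_t^kf=(\rho/t)^\alpha\big(f(\cdot+te_k)-f\big).$$

Let $[f]_{q,Q}$ be the supremum of the $\|\cdot\|_{q,Q}$ norms of $f$, $D_t^1f$, $D_{t'}^2f$, and $D_t^1D_{t'}^2f$.

The covariance is a product, so a $t\times t'$ rectangular increment of $g$ has variance at most $4tt'/\beta^2$. The two-parameter Kolmogorov criterion gives $[a]_{\infty,Q}\preceq1$, with one factor for all squares of side at most $C\beta$. Reflection preserves this bound.

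Let $C_0$ be a large absolute constant. Suppose that $C_0Q$ has side at most $\beta/10$, that $Q\subset D$, and that $s_0\notin C_0Q$. Then $C_0Q$ contains no reflected image of $s_0$ either. For $v=u$ or $w$, we claim that

$$[\nabla v]_{4,3Q}\preceq M_v(Q):=1+\|\nabla v\|_{1,C_0Q}. \tag{C.4}$$

We apply (A.2) three times, on shrinking squares. The reflected source is bounded, so it and all its normalized differences are locally divergences of uniformly bounded fields. For the mixed difference, this uses $\min(t,t')\le\sqrt{tt'}$.

1. Apply (A.2) to $v$ minus its mean, and use the Poincaré–Sobolev inequality. This bounds $\nabla v$.
2. Apply it to $D_t^kv$. The additional flux is $D_t^ka$ times a translate of $\nabla v$. The term $\rho^{-1}D_t^kv$ is controlled in norm by $\nabla v$.
3. Apply it to $D_t^1D_{t'}^2v$. Up to translations of their factors, the additional fluxes are $(D_t^1D_{t'}^2a)\nabla v$, $(D_t^1a)\nabla D_{t'}^2v$, and $(D_{t'}^2a)\nabla D_t^1v$. The lower-order term is controlled by $\nabla D_{t'}^2v$.

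This proves (C.4). The product rule then gives $[J]_{2,Q}\preceq M_u(Q)M_w(Q)$.

*The partition.* Partition $D$ into the maximal dyadic squares that satisfy the conditions above. There are $O(\beta^{-2})$ squares of the largest size and $O(1)$ of each smaller size. Discard the squares contained in $B(s_0,\sigma^4)$. The restriction of $J$ to their union has $L^1$ norm at most $C\sigma^2\|J\|_{4/3}$, so its $\mathcal C$-norm is $\preceq\sigma^2$. The remaining squares have $O(\log(2/\sigma))$ different sides, all at least $c\sigma^4$.

For the squares of one side $\rho$, Hölder's inequality and bounded overlap give

$$M_u(Q)\le1+C\rho^{-2/q}\|\nabla u\|_q,\qquad \sum_Q|Q|M_w(Q)^2\le C\big(1+\rho^{2-4/p}\|\nabla w\|_p^2\big).$$

Take $q$ large and $p$ close to 2. For any fixed $\gamma'>0$, we obtain

$$\Big(\sum_Q|Q|\,[J]_{2,Q}^2\Big)^{1/2}\preceq\sigma^{-\gamma'}. \tag{C.5}$$

*The Haar expansion.* Expand $J$ in the tensor Haar basis of each square. In each coordinate, level 0 is the constant, and level $i\ge1$ consists of the wavelets of length $2^{1-i}\rho$. Haar components are averages of differences, so the component of level $(i,j)$ has $\|\cdot\|_{2,Q}$ norm at most $2^{-\alpha(i+j)}[J]_{2,Q}$.

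The univariate covariance has Fourier symbol $2\beta/(1+\beta^2k^2)$. Its quadratic form is thus bounded by $2\beta$ on $L^2$. On functions with mean zero on every dyadic interval of length $l$, it is bounded by $2l^2/\beta$, as one sees by taking a primitive. Let $J_{\rho,ij}$ be the sum of the components of level $(i,j)$ over the squares of side $\rho$. Taking tensor products and using (C.5),

$$\|J_{\rho,ij}\|_{\mathcal C}\le C\beta\,2^{-i-j}\|J_{\rho,ij}\|_2\preceq\beta\,\sigma^{-\gamma'}2^{-(1+\alpha)(i+j)}.$$

Let $\mathcal F$ be spanned by the Haar functions with $i+j\le L$ on the retained squares. Then

$$\dim\mathcal F\le C\beta^{-2}L2^L\log(2/\sigma),\qquad \operatorname{dist}_{\mathcal C}(J,\mathcal F)\preceq\sigma^2+\beta\sigma^{-\gamma'}L\,2^{-(1+\alpha)L}\log(2/\sigma).$$

Choose $L\ge1$ with $2^L\asymp(\beta/\sigma)^{2/3}\sigma^{-5\gamma/6}$. This gives the stated dimension, and $\beta2^{-3L/2}\asymp\sigma^{1+5\gamma/4}$. Take $\alpha$ close to $\frac12$ and $\gamma'$ small. Because $\sigma\le\beta$, the random factor costs only an arbitrarily small power of $\sigma$. The root-mean-square distance is therefore at most $C\sigma^{1+\gamma}$. $\square$

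### C.2. Proof of Theorem 3.3

(i) Let $g_m$ be the truncated field. The univariate eigenfunctions are normalized sinusoids, so the $\Phi_i$ are uniformly bounded. Hence $\operatorname{Var}g_m(s)\le Cm\beta^2\le C\beta^\gamma$. The increments of $g_m$ have no larger variance than those of $g$. Dudley's entropy bound then gives

$$\mathbb E\|g_m\|_\infty\le C\beta^{\gamma/2}\sqrt{\log(2/\beta)}.$$

Thus the convex set $\mathcal X=\{x\in\mathbb R^m:\|g_m\|_\infty\le\beta^{\gamma/3}\}$ has probability $1-o(1)$.

Let $J_0$ be the value of $J$ at $g=0$. By reflection, the orthogonal projection onto $\nabla V$ is bounded on $L^q$ for $1<q<\infty$. Expand $\nabla u$ and $\nabla w$ in Neumann series about $a=1$. For fixed $p<2$ and small $\beta$, this gives $\|J-J_0\|_p\le C\beta^{\gamma/3}$ on $\mathcal X$.

By (C.2), the function $x\mapsto u(s_0)+\int J_0g_m$ is Lipschitz on $\mathcal X$ with constant $C\beta^{2-2/p+\gamma/3}$. For $p$ close to 2, this constant is $o(\sigma)$. Extend the function to $\mathbb R^m$ with the same Lipschitz constant. By the Poincaré inequality, the extension is within $o(\sigma)$ of a constant in $L^2$.

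Consequently there is an affine map $\mathbf m':\mathbb R^m\to\mathbb R^7$ with $\Delta=o(1)$, uniformly in the stated range. Its posterior has at most seven active variables, and (C.1) proves the claim.

(ii) The Karhunen–Loève series of a continuous Gaussian field converges uniformly almost surely. Hence $\Delta\to0$ for the maps $\mathbf m(g)$ and $\mathbf m(g_m)$. Every ridge approximation on $\mathbb R^m$ extends to the full parameter space by taking its product with the prior on the remaining coordinates. The claim now follows from the second bound in (C.1). $\square$
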